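# One Algorithm for Every Changing Topology: A Minimax Theory of Decentralized Learning with Identically Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized stochastic optimization usually describe the network by its spectral gap, and are tight only on selected topologies. We ask for the best possible error under an *arbitrary* pattern of computation and communication. The workers sample from a common distribution, the sample losses are smooth, and a sample may be differentiated at two points.

The answer is governed by one number Γ: the least value of $\sum_j\sqrt{b_j}$ over all sequences of minibatch sizes that the pattern cannot process in order. For convex interpolation problems the minimax error is $\tilde\Theta(LR^2/\Gamma^2)$ on every pattern. A truncated form of Γ determines the minimax error for noisy non-convex problems. For noisy convex problems our bounds match up to polylogarithmically many repetitions of the pattern.

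The lower bounds hold for all randomized algorithms that know the pattern in advance. The upper bounds are attained by a single protocol that knows nothing about it. In particular, a directed network that changes arbitrarily but stays strongly connected has the same Γ as the complete graph, up to a logarithm.

## 1 Introduction

In decentralized training, links appear and disappear, workers take local steps between exchanges, and messages arrive late. Koloskova et al. (2020) analyzed decentralized SGD for a wide class of such networks. Their rates depend on the network through the ratio τ/p, where every τ steps of gossip shrink disagreement by a factor 1−p in expectation. They observed that the known communication lower bound says nothing when the workers hold identical functions, and left open whether the dependence on τ can then be improved.

Behind this lies a more basic question, which Woodworth et al. (2018) formalized with oracle graphs. *Given who computes when, and who hears from whom, what is the smallest achievable error, and which algorithm achieves it?* A second question matters when the topology changes. *Must the algorithm know the network in order to be optimal on it?*

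We answer both questions, up to logarithmic factors, for identically distributed data with smooth sample losses. Give a minibatch of size b the weight √b. The lightest sequence of minibatches that the network cannot process determines the error, and no knowledge of the network is needed to attain it.

### 1.1 Contributions

- We introduce the *capacity* Γ of a schedule. It is defined for every oracle graph, so it covers changing and directed topologies, local updates, delays, unequal speeds and failures.
- We prove lower bounds in terms of Γ for every schedule. They allow randomization, unbounded queries and arbitrary reuse of samples.
- We give an accelerated method with variance reduction at all dyadic time scales. Its minibatches have total weight $\tilde O(\sqrt{L/\mu})$, apart from those needed to average the noise.
- We give a leaderless protocol that runs any minibatch method on any unknown schedule, at a logarithmic cost in weight.
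- For the networks of Koloskova et al., the term $(L/\mu)(\tau/p)$ improves to $\sqrt{(L/\mu)(\tau/p)}+L/(\mu n)+\tau/p$, and the square root is optimal.

## 2 Related Work

For heterogeneous data, a network factor must multiply the optimization term (Arjevani & Shamir, 2015; Scaman et al., 2017; Kovalev et al., 2021; Kluger et al., 2026). These lower bounds place different functions on different workers and do not apply here. Takezawa et al. (2026) refine the dependence of decentralized SGD itself on the topology.

Woodworth et al. (2018) prove lower bounds for every oracle graph in terms of its depth and size, and note that these can be loose. For oracles that are only assumed to have bounded variance, near-optimal rates are known for intermittent communication (Woodworth et al., 2021) and for networks with given computation and communication times (Tyurin & Richtárik, 2024).

Woodworth et al. (2021) ask what changes when gradients come from smooth sample losses that can be queried repeatedly. Variance reduction is known to help (Lee et al., 2015; Patel et al., 2022). The closest result is due to Novoselov et al. (2026). They determine the convex interpolation rate with sample reuse for one schedule, all-to-all communication every τ steps. We treat all schedules, with larger logarithmic factors.

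Our convex method builds on Katyusha momentum (Allen-Zhu, 2017), nested variance reduction (Zhou et al., 2018) and streaming SVRG (Frostig et al., 2015). The non-convex method is a dyadic form of that of Zhou et al. The protocol borrows the longest-chain rule (Nakamoto, 2008), and its analysis counts records of random priorities as in Cohen (1997).

The lower bounds use randomly rotated chains (Woodworth & Srebro, 2016; Carmon et al., 2020) with rarely revealed links (Arjevani et al., 2023). Independent coins on the links also appear in Novoselov et al. What is new in our instances is that the links have different probabilities and lengths, fitted to the schedule.

## 3 Setup

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x,\xi)$ over $\mathbb R^d$, starting from $x_0=0$. All workers sample from $\mathcal D$, and $\mathbb E\nabla F(x,\xi)=\nabla f(x)$.

### 3.1 Assumptions on the objective and the noise

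**Assumption 1 (convex case).** Each $F(\cdot,\xi)$ is convex and L-smooth. The function f has a minimizer $x^\star$ with $\|x^\star\|\le R$ and $\mathbb E\|\nabla F(x^\star,\xi)\|^2\le\sigma^2$.

These are the convex assumptions of Koloskova et al. for identical distributions. The case σ=0 is called *interpolation*. In the *strongly convex case*, f is also μ-strongly convex.

**Assumption 2 (non-convex case).** We have $f(0)-\inf f\le F_0$, and for all x, y,
$$\mathbb E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le L^2\|x-y\|^2,\qquad \mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

### 3.2 Schedules and algorithms

A *schedule* is a partially ordered set P of N≥1 *events*. We write $e\prec e'$ if information from e can reach e′, and then call e *earlier* than e′. This is the graph oracle model of Woodworth et al. (2018).

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent samples. At each event an algorithm chooses an index i and two points, and receives the values and gradients of $F(\cdot,\xi^{(i)})$ at both points. Its choices are measurable functions of a shared random seed and of the answers at earlier events. The output $\hat x$ may depend on all answers. To study a single worker at a single time, take P to be the past of that event.

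The schedule does not depend on the samples or the seed. We handle random schedules by conditioning.

### 3.3 Notation

For sets of events, $A\prec B$ means that every event of A is earlier than every event of B. We put $\Lambda=\lceil4\log_2(N+1)\rceil$. The letters c and C denote positive absolute constants that may change between occurrences. A tilde hides polylogarithmic factors in N and the problem parameters. Minimax errors are taken over all dimensions.

## 4 Longest-Chain SGD

### 4.1 Algorithm

A *batch method* is a sequential algorithm with prescribed batch sizes $b_1,b_2,\dots$. Its state after j batches has *stage* j. This state stores a current answer and requests either $\nabla F(x,\xi)$ or $\nabla F(x,\xi)-\nabla F(x',\xi)$ at specified points. The next state is computed from the average of the requested quantity over at least $b_{j+1}$ fresh samples.

The following protocol runs a batch method on an unknown schedule. One state is *better* than another if it has a higher stage, or the same stage and a higher priority.

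> **Algorithm 1 (Longest-Chain SGD).** At each event:
> 1. Let S be the best of the initial state and the states created at earlier events. Let j be its stage.
> 2. If S is not final and at least $b_{j+1}$ earlier events contributed to S, create the next state from the average of these contributions. Give it a fresh priority, uniform on [0,1], and call it S.
> 3. *Contribute* to S by evaluating its request on a fresh sample.
>
> The output is the current answer of the best state.

The batch method for convex problems consists of epochs. Put $\kappa=L/\mu$, $\theta=1/(2\sqrt\kappa)$ and $\eta=1/(2L\theta)$. Let J be the least positive integer with $2^J\ge36(J+2)\sqrt\kappa$. Set $\alpha_\ell=2^{-\ell-1}$ for $0\le \ell<J$ and $\alpha_J=2^{-J}$, so that $\sum_\ell\alpha_\ell=1$.

> **Algorithm 2 (one epoch from $\tilde x$, with first batch size b).**
> Let $h_J$ be the average of $\nabla F(\tilde x,\xi)$ over b samples. Set $w_\ell=v_\ell=\tilde x$ for $0\le\ell\le J$. For $t=0,\dots,2^J-1$:
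> 1. Put $\bar w_t=\sum_\ell\alpha_\ell w_\ell$, $\bar v_t=\sum_\ell\alpha_\ell v_\ell$ and $y_t=(1-\theta)\bar w_t+\theta\bar v_t$. Write $u_0=y_t$ and $u_\ell=w_\ell$ for ℓ≥1.
> 2. For each ℓ<J with $2^\ell\mid t$, reset $h_\ell$ to the average of $\nabla F(u_\ell,\xi)-\nabla F(u_{\ell+1},\xi)$ over $64\cdot4^\ell$ samples.
> 3. Put $g_t=\sum_{\ell=0}^Jh_\ell$, $z_t=\bar v_t-\eta g_t$ and $x_t=(1-\theta)\bar w_t+\theta z_t$.
> 4. For each ℓ with $2^\ell\mid t+1$, reset $(w_\ell,v_\ell)$ to the average of the last $2^\ell$ pairs $(x_s,z_s)$.
>
> Return $\tilde x^+=2^{-J}\sum_t\bar w_t$.

Both Nesterov sequences are pulled toward anchors at every scale. The anchors $w_\ell$ control the variance of $h_\ell$, and the anchors $v_\ell$ control the effect of reusing $h_\ell$ for $2^\ell$ steps. Appendix A specifies how epochs are combined and gives the non-convex method. These methods use the problem parameters, but no information about P.

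### 4.2 A new network parameter

**Definition (capacity).** A schedule *serves* a sequence of positive integers $(b_1,\dots,b_m)$ if it contains sets $A_1\prec\dots\prec A_m$ with $|A_j|\ge b_j$. The *weight* of the sequence is $\sum_j\sqrt{b_j}$. The *capacity* is
$$\Gamma(P)=\min\Big\{\sum_j\sqrt{b_j}\ :\ P\text{ does not serve }(b_1,\dots,b_m)\Big\}.$$
The *truncated capacity* $\Gamma_\beta(P)$ is the same minimum over sequences with all $b_j\le\max\{1,\beta\}$.

A single batch of size N+1 shows that $\Gamma\le\sqrt{N+1}$. A sequence of ones shows that $\Gamma\le\Gamma_\beta\le\operatorname{depth}(P)+1\le N+1$.

## 5 Examples of Schedules

### 5.1 Changing topology and local updates

Let n workers run for T steps over directed graphs $G_t$. The events are the pairs (i,t). The order is generated by $(i,t)\prec(i',t+1)$ whenever i=i′ or $(i,i')$ is an edge of $G_t$. A local step corresponds to a graph without edges. The network is *τ-connected* if any τ consecutive graphs have a strongly connected union.

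We say that the network has *service time* $t(\cdot)$ if the following holds whenever the horizon leaves room. For every event e and every b, there are a set A of b events and an event e′ with $e\prec A\prec e'$, where e′ is at most t(b) steps after e. The schedule then serves every sequence with $\sum_jt(b_j)<T$.

**Proposition 1.**

(a) A τ-connected network has service time $O(\sqrt{\tau b}\log(2n)+b/n)$. Hence
$$\Gamma\ge c\min\Big\{\frac{T}{\sqrt\tau\log(2n)},\sqrt{nT}\Big\}.$$

(b) If every worker reaches every other within any τ consecutive steps, the service time is $O(\min\{b,\tau\}+b/n)$.

(c) If at most ρ of the graphs have edges, a constant sequence $(b,\dots,b)$ of length greater than $T/b+2\rho+1$ is not served.

Part (c) with b=τ shows that (a) is tight, up to the logarithm, for networks that communicate once every τ≤T steps.

### 5.2 Irregular schedules

The definition of Γ needs sequences of mixed sizes. Consider a path of $K^2$ events followed by K layers of $K^4$ events, each layer earlier than the next. A batch of size $K^2+1$ followed by K ones is not served, so Γ≤2K+1.

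In contrast, an unserved constant sequence has either $b>K^4$ or weight at least $\max\{K^2/\sqrt b,K\sqrt b\}\ge K^{3/2}$. By Theorem 3 below, the error on this schedule is $\tilde\Omega(LR^2K^{-2})$. Constant batch sizes would suggest $K^{-3}$, and depth and size would suggest $K^{-4}$.

## 6 Convergence Results

### 6.1 Upper bounds

**Theorem 2.** With the batch methods of Appendix A, Algorithm 1 satisfies the following on every schedule.

**Non-convex.** Under Assumption 2, let $\epsilon\le\min\{LF_0,(LF_0/\sigma)^2\}$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ whenever
$$\Gamma_{16\sigma^2/\epsilon}\ \ge\ C\Lambda^{5/2}\,\frac{LF_0}{\epsilon}.$$

**Convex.** Under Assumption 1,
$$\mathbb Ef(\hat x)-f^\star\le C\Big(\Lambda^8\frac{LR^2}{\Gamma^2}+\Lambda\frac{\sigma R}{\Gamma}\Big).$$

**Strongly convex.** A capacity of $\tilde O\big(\sqrt{L/\mu}+\sigma/\sqrt{\mu\epsilon}\big)$ suffices for $\mathbb Ef(\hat x)-f^\star\le\epsilon$.

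### 6.2 Lower bounds

**Theorem 3.** Fix any schedule. In sufficiently high dimension, the following holds for every algorithm, including those designed for that schedule.

**Non-convex.** Guaranteeing $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ under Assumption 2 requires
$$\Gamma_{c\sigma^2/(\Lambda\epsilon)}\ \ge\ c\Lambda^{-3/2}\,\frac{LF_0}{\epsilon}.$$

**Convex.** On some instance satisfying Assumption 1,
$$\mathbb Ef(\hat x)-f^\star\ge c\Big(\frac{LR^2}{\Lambda^2\Gamma^2}+\min\Big\{\frac{\sigma R}{\sqrt N},LR^2\Big\}\Big).$$

**Strongly convex.** Guaranteeing an error $\epsilon\le\min\{\mu R^2/16,\sigma^2/(4L)\}$ requires $\Gamma\ge c\sqrt{L/\mu}/\Lambda$ and $N\ge c\sigma^2/(\mu\epsilon)$.

### 6.3 Discussion

**Non-convex problems.** The quantity $\Gamma_{\sigma^2/\epsilon}$ is nondecreasing in ε. Within the stated range of accuracies, the two theorems therefore locate the minimax error on every schedule up to polylogarithmic factors. It is the threshold at which $\epsilon\,\Gamma_{\sigma^2/\epsilon}$ reaches $LF_0$.

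**Convex problems.** The bounds match up to polylogarithmic factors whenever $\sigma\le LR/\Gamma$, which includes interpolation. They also match for all σ when $\Gamma=\tilde\Theta(\sqrt N)$, since the error of our method never exceeds $LR^2$. In the remaining regime we prove a weaker form of optimality, which allows our algorithm polylogarithmically more time.

**Theorem 4.** Under Assumption 1, suppose that P contains subschedules $P_1\prec\dots\prec P_r$ with $r\ge C\Lambda^3$, and that on each $P_i$ some algorithm guarantees error ε. Then Algorithm 1 has error at most $C\Lambda^8\epsilon$ on P.

## 7 Special Cases

### 7.1 Arbitrarily changing connected networks

For τ=1, Proposition 1 gives $\Gamma=\tilde\Theta(\min\{T,\sqrt{nT}\})$. Under interpolation, every sequence of strongly connected graphs therefore has minimax error
$$\tilde\Theta\Big(\frac{LR^2}{T^2}+\frac{LR^2}{nT}\Big).$$
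This is the rate of centralized accelerated minibatch SGD (Woodworth & Srebro, 2021). No spectral gap appears, and the graphs may be chosen by an oblivious adversary.

For any τ and σ, Algorithm 1 attains $\tilde O(LR^2/(nT)+\sigma R/\sqrt{nT})$ on every τ-connected network once $T\ge\tau n$. By Theorem 3, no schedule with nT events allows a better rate.

### 7.2 Networks with an expected consensus rate

Let symmetric doubly stochastic mixing matrices be drawn independently at each step. Assumption 4 of Koloskova et al. requires their product W over each block of τ steps to satisfy
$$\mathbb E\|XW-\bar X\|_F^2\le(1-p)\|X-\bar X\|_F^2\quad\text{for all }X,\qquad \bar X=X\mathbf 1\mathbf 1^\top/n .$$
Put χ=τ/p. The table lists the number of steps needed for accuracy ε with identically distributed data, omitting logarithms.

| Case | κ | β | Koloskova et al. (2020) | This paper |
|---|---|---|---|---|
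| Strongly convex | $L/\mu$ | $\sigma^2/(\mu\epsilon)$ | $\beta/n+\sqrt{\kappa\beta\chi}+\kappa\chi$ | $(\beta+\kappa)/n+\sqrt{\kappa\chi}+\chi$ |
| Convex | $LR^2/\epsilon$ | $\sigma^2R^2/\epsilon^2$ | $\beta/n+\sqrt{\kappa\beta\chi}+\kappa\chi$ | $(\beta+\kappa)/n+\sqrt{\kappa\chi}+\chi$ |
| Non-convex | $LF_0/\epsilon$ | $\sigma^2/\epsilon$ | $\kappa(\beta/n+\sqrt{\beta\chi}+\chi)$ | $\kappa(\sqrt\beta/n+\sqrt\chi)$ |

Their algorithm uses one gradient per sample and one vector per message. Their non-convex bound does not need mean-squared smoothness.

**Corollary 5.** In the accuracy ranges of Theorem 2, Algorithm 1 attains the last column. Among horizons T≥χ, these bounds are optimal for this class of networks up to polylogarithmic factors. For optimality we assume the accuracy range of Theorem 3 in the strongly convex case, $\epsilon\le cLR^2$ in the convex case, and β≥χ in the non-convex case.

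## 8 Extensions

Up to logarithms, the capacity describes what a communication pattern allows, and one protocol uses it fully. Four restrictions remain.

- The data are identically distributed. The lower bounds cited in Section 2 rule out the same rates for arbitrary heterogeneous data.
- Each sample is differentiated twice. Our lower bounds also hold with one gradient per sample, but we do not know the optimal rate in that model.
- Bandwidth is not restricted. Algorithm 1 needs only its best state and one running sum and count per worker, but this can amount to about n vectors per message.
- For noisy convex problems on general schedules, we do not know whether the repetitions in Theorem 4 can be avoided by another algorithm.

---

# Appendix

Appendix A proves Theorem 2 and Appendix B proves Theorem 3. Appendix C proves Theorem 4 and the statements about networks. Auxiliary notation is local to each subsection.

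## A Proof of Theorem 2

### A.1 Running a batch method on an unknown schedule

The schedule and the priorities determine which events create states and which events contribute to each state. The samples play no part in these decisions, and each event contributes to at most one state.

Conditionally on the priorities, the output is therefore produced by an ordinary sequential run of the batch method. Its batches are independent and have fixed sizes, at least as large as prescribed. All estimates below remain valid for larger batches. It remains to bound the stage that is reached.

The *k-expansion* of $(b_1,\dots,b_m)$ replaces each $b_j$ by k copies of the pair $(b_j,1)$. This multiplies the weight by at most 2k.

**Lemma 6.** If P serves the k-expansion of $(b_1,\dots,b_m)$, then Algorithm 1 reaches stage m except with probability $N(N+1)2^{-k}$. For k=Λ this probability is at most $(N+1)^{-2}$.

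*Proof.* Say that an event *holds* the state S that it has after step 2. This is the best state created at or before that event, so the held state can only improve along ≺.

Fix sets $A_{j,i}$ and events $e_{j,i}$, for $j\le m$ and $1\le i\le k$, such that
$$e_{j,i-1}\prec A_{j,i}\prec e_{j,i},\qquad|A_{j,i}|\ge b_j .$$
Here $e_{j,0}=e_{j-1,k}$, and $e_{1,0}$ is a virtual first event holding the initial state.

Suppose stage m is not reached. Let j be the first index for which $e_{j,k}$ holds a stage below j. Then $e_{j,0},\dots,e_{j,k}$ all hold states of stage j−1.

Two consecutive events of this list cannot hold the same state S. Otherwise all of $A_{j,i}$ would contribute to S, and $e_{j,i}$ would create a state of stage j. So the held state changes k times.

Draw the priorities in advance, one for each pair of an event and a stage. An event creates a state of stage j−1 exactly when no earlier event has done so and the best earlier state of stage j−2 has enough earlier contributions. By induction along ≺, the set of these creators depends only on priorities of stages below j−1. Condition on those priorities.

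List the creators that are $\preceq e_{j,k}$ in order of the first i for which they are $\preceq e_{j,i}$, breaking ties in a fixed way. Their priorities are independent and uniform. Each of the k changes produces a different record maximum in this list.

Record indicators are independent with means $1,\frac12,\frac13,\dots$. Hence
$$\mathbb E\,2^{\#\text{records}}\le\prod_{i\le N}(1+1/i)=N+1 .$$
Markov's inequality and a union bound over $j\le m\le N$ finish the proof. ∎

### A.2 Convex cases

Write $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $V(x,y)=\mathbb E_\xi\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2$. Convexity and smoothness of the samples give $V(x,y)\le2LD(x,y)$. Consequently,
$$V(u,u')\le4L\big(D(u,y)+D(u',y)\big)\qquad\text{for all }u,u',y.\tag{1}$$
For a function φ, write $\Delta_\varphi(x)=\varphi(x)-\min\varphi$.

**Lemma 7.** In the strongly convex case, if $b\ge96\kappa$, then Algorithm 2 satisfies
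$$\mathbb E\Delta_f(\tilde x^+)\le\tfrac14\Delta_f(\tilde x)+\frac{6\sigma^2}{\mu b}.$$
Its batches after the first have total weight $8J2^J=O(\sqrt\kappa\log^2(2\kappa))$ and total size $O(\kappa\log^2(2\kappa))$.

*Proof.* Level ℓ<J uses $2^{J-\ell}$ batches of size $64\cdot4^\ell$, and $2^J=O(\sqrt\kappa\log(2\kappa))$. This gives the second claim.

*Step 1: the first batch.* Condition on $\delta=h_J-\nabla f(\tilde x)$. Let $\varphi=f+\langle\delta,\cdot\rangle$, with minimizer $x^\circ$. It has the same divergence D as f. By telescoping,
$$g_t=\nabla\varphi(y_t)+\sum_{\ell<J}\delta_\ell,\qquad\delta_\ell=h_\ell-\nabla f(u_\ell)+\nabla f(u_{\ell+1}).$$
The current $u_\ell,u_{\ell+1},v_\ell$ were fixed before the batch for the current $h_\ell$ was drawn. Therefore
$$\mathbb E\langle\delta_\ell,v_\ell-x^\circ\rangle=0,\qquad
\mathbb E\|\delta_\ell\|^2\le\frac{L}{16\cdot4^\ell}\,\mathbb E\big[D(u_\ell,y_t)+D(u_{\ell+1},y_t)\big].\tag{2}$$
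The second bound applies (1) pointwise, so it does not matter that $y_t$ may depend on $\delta_\ell$.

*Step 2: one iteration.* We have $x_t-y_t=\theta(z_t-\bar v_t)$. Smoothness at $y_t$ and convexity give
$$\Delta_\varphi(x_t)\le(1-\theta)\sum_\ell\alpha_\ell\big[\Delta_\varphi(w_\ell)-D(w_\ell,y_t)\big]+\theta\langle\nabla\varphi(y_t),z_t-x^\circ\rangle+\frac{L\theta^2}2\sum_\ell\alpha_\ell\|z_t-v_\ell\|^2 .$$
Since $g_t=2L\theta(\bar v_t-z_t)$,
$$\theta\langle g_t,z_t-x^\circ\rangle=L\theta^2\sum_\ell\alpha_\ell\big(\|v_\ell-x^\circ\|^2-\|z_t-x^\circ\|^2-\|z_t-v_\ell\|^2\big).$$
Young's inequality gives
$$-\theta\langle\delta_\ell,z_t-v_\ell\rangle\le\frac{L\theta^2\alpha_\ell}2\|z_t-v_\ell\|^2+\frac{\|\delta_\ell\|^2}{2L\alpha_\ell}.$$
By (2) and $D(u_0,y_t)=0$,
$$\sum_{\ell<J}\frac{\mathbb E\|\delta_\ell\|^2}{2L\alpha_\ell}\le\sum_{\ell<J}\frac{2^{-\ell}}{16}\mathbb E\big[D(u_\ell,y_t)+D(u_{\ell+1},y_t)\big]\le\frac38\sum_\ell\alpha_\ell\,\mathbb ED(w_\ell,y_t).$$
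Combine these four relations with the first part of (2). The terms $\|z_t-v_\ell\|^2$ have nonpositive total coefficient. So do the divergences, because $1-\theta\ge\frac12$. With $\Phi(x,z)=\Delta_\varphi(x)+L\theta^2\|z-x^\circ\|^2$, we obtain
$$\mathbb E\Phi(x_t,z_t)\le\sum_\ell\alpha_\ell\,\mathbb E\Phi(w_\ell,v_\ell)-\theta\,\mathbb E\Delta_\varphi(\bar w_t).\tag{3}$$

*Step 3: summation.* The function Φ is convex and nonnegative. For each ℓ, the sum over t of the current $\Phi(w_\ell,v_\ell)$ is therefore at most $2^\ell\Phi(\tilde x,\tilde x)+\sum_t\Phi(x_t,z_t)$.

We also have $\sum_\ell\alpha_\ell2^\ell=(J+2)/2$. Strong convexity and $L\theta^2=\mu/4$ give $\Phi(\tilde x,\tilde x)\le\frac32\Delta_\varphi(\tilde x)$. Summing (3) now yields
$$\mathbb E\Delta_\varphi(\tilde x^+)\le\frac{J+2}{2\theta2^J}\cdot\frac32\Delta_\varphi(\tilde x)\le\frac1{24}\Delta_\varphi(\tilde x).$$

*Step 4: returning to f.* Strong convexity gives $|\langle\delta,x-x^\star\rangle|\le\frac12\Delta_f(x)+\|\delta\|^2/\mu$ for all x. It follows that $\min\varphi-\varphi(x^\star)\in[-\|\delta\|^2/\mu,0]$, and that
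$$\tfrac12\Delta_f(x)-\|\delta\|^2/\mu\le\Delta_\varphi(x)\le\tfrac32\Delta_f(x)+2\|\delta\|^2/\mu .$$
Removing the conditioning, we get $\mathbb E\Delta_f(\tilde x^+)\le\frac18\Delta_f(\tilde x)+3\mathbb E\|\delta\|^2/\mu$. The bound $\mathbb E\|\delta\|^2\le(2\sigma^2+4L\Delta_f(\tilde x))/b$ completes the proof. ∎

**Strongly convex case of Theorem 2.** Let $\gamma_i=2^{-i}LR^2/2$. Run epochs i=1,2,…, each from the previous result, with first batch size $\lceil96\kappa+12\sigma^2/(\mu\gamma_i)\rceil$. The current answer is the result of the last completed epoch.

By Lemma 7 and induction, the expected error after epoch i is at most $\gamma_i$. Error ε/2 is reached with total weight $\tilde O(\sqrt\kappa)+O(\sigma/\sqrt{\mu\epsilon})$. Apply Lemma 6 with $k=\Lambda+\lceil\log_2(LR^2/\epsilon)\rceil$, assuming as we may that $\epsilon\le LR^2$. On its failure event the conditional expected error is at most $\gamma_0$, so this event contributes at most ε/2. ∎

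**Convex case of Theorem 2.** For s=1,2,…, put $\epsilon_s=4^{-s}LR^2$ and $\mu_s=4^{-s}L$. *Run s* applies 2s epochs of the preceding method, starting from 0, to $F+\frac{\mu_s}2\|\cdot\|^2$. The current answer is the result of the last completed run, or 0 if there is none.

The regularized minimizer x′ satisfies $\Delta_f(x')\le\epsilon_s/2$. The gradient variance at x′ is therefore at most $2\sigma^2+2L\epsilon_s$. The initial regularized gap is at most $LR^2/2$, and the condition number is $4^s+1$.

Run s thus reaches regularized error $\epsilon_s/2$, and hence error $\epsilon_s$ for f. The first batch of each of its epochs has size $O(4^s+\sigma^2R^2/\epsilon_s^2)$. Summing the geometric series, the total weight $\omega_s$ of runs 1,…,s satisfies
$$2^s\le\omega_s\le C(2^ss^3+\sigma R/\epsilon_s).$$

Put $\omega_0=0$, and let s be maximal with $2\Lambda\omega_s<\Gamma$. Then s+1≤Λ, and maximality gives $\Gamma\le C\Lambda(2^s\Lambda^3+\sigma R/\epsilon_s)$. So $\epsilon_s$ obeys the claimed bound.

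By Lemma 6, run s is completed except with probability $(N+1)^{-2}$. The exceptional event contributes at most $LR^2/(N+1)^2\le LR^2/\Gamma^2$. ∎

### A.3 Non-convex case

Let J≥0 be the least integer with $4^J\ge4\sigma^2/\epsilon$. Set $\eta=1/(2L\sqrt{J+1})$ and $K=\lceil16LF_0\sqrt{J+1}/\epsilon\rceil$.

For $t<K$, iterate $x_{t+1}=x_t-\eta g_t$ with $g_t=\sum_{\ell=0}^Jh_\ell$. Write $u_\ell=x_{2^\ell\lfloor t/2^\ell\rfloor}$. Whenever $2^\ell\mid t$, recompute $h_\ell$ from $4^\ell$ samples. For ℓ<J it averages $\nabla F(u_\ell,\xi)-\nabla F(u_{\ell+1},\xi)$, and for ℓ=J it averages $\nabla F(u_J,\xi)$. The final answer is a uniformly random one of $x_0,\dots,x_{K-1}$. Until the run ends, the answer is 0.

The errors $\delta_\ell$ of distinct batches are orthogonal martingale differences. For ℓ<J, the vector $u_\ell-u_{\ell+1}$ is either zero or the displacement over the preceding block of $2^\ell$ steps. By Cauchy–Schwarz,
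$$\mathbb E\|\delta_\ell\|^2\le L^2\eta^22^{-\ell}\sum_{s\text{ in that block}}\mathbb E\|g_s\|^2 .$$
Each such error is used for at most $2^\ell$ steps, so
$$\sum_t\mathbb E\|g_t-\nabla f(x_t)\|^2\le JL^2\eta^2\sum_t\mathbb E\|g_t\|^2+K\sigma^24^{-J}.$$
Smoothness of f gives
$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2-\tfrac\eta2(1-L\eta)\|g_t\|^2+\tfrac\eta2\|g_t-\nabla f(x_t)\|^2 .$$
Since $JL^2\eta^2\le1-L\eta$, summation yields
$$\frac1K\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{2F_0}{\eta K}+\frac{\sigma^2}{4^J}\le\frac\epsilon2 .$$

All batch sizes are at most $\max\{1,16\sigma^2/\epsilon\}$, and their weight is at most $(J+1)K+2^{J+1}$. The hypotheses of the theorem give $2^J\le4LF_0/\epsilon\le4(N+1)$, so J+1≤Λ. The Λ-expansion thus has weight $O(\Lambda^{5/2}LF_0/\epsilon)$ and is served.

Finally, $\|\nabla f(0)\|^2\le2LF_0$. The failure event of Lemma 6 contributes at most $2LF_0/(N+1)^2\le\epsilon/2$. ∎

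## B Proof of Theorem 3

### B.1 An unserved sequence hides a chain

Let $(b_1,\dots,b_s)$ be a sequence that P does not serve. Repeat each entry Λ times and take reciprocals. This gives probabilities $q_1,\dots,q_m$ with m=Λs. A sample is a vector $\xi\in\{0,1\}^m$ of independent bits with $\Pr(\xi_j=1)=q_j$.

Let $u_1,\dots,u_m$ be uniformly random orthonormal vectors in $\mathbb R^d$. Consider
$$F(x,\xi)=H(\langle u_1,x\rangle,\dots,\langle u_m,x\rangle;\xi),$$
where $H(\cdot;\xi)$ is differentiable. We call F a *chain* with tolerance γ>0 if the following holds for every $0\le\pi<m$. On the set $\{y:|y_j|<\gamma\text{ for all }j>\pi\}$, the function $H(y;\xi)$ depends only on $\xi_1,\dots,\xi_{\pi+1}$ and $y_1,\dots,y_{\pi+\xi_{\pi+1}}$.

**Lemma 8.** Let F be a chain and fix ρ>0. For d large enough, every algorithm whose query points and output have norm at most ρ satisfies $|\langle u_m,\hat x\rangle|<\gamma$ with probability at least ½.

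*Proof.* We define an *ideal run*. An event e has incoming progress $\pi_e=\max_{e'\prec e}\pi^+_{e'}$, where the empty maximum is 0.

If $\pi_e<m$, the event reads bits $1,\dots,\pi_e+1$ of its chosen sample and sets $\pi_e^+=\pi_e+\xi_{\pi_e+1}$. It is answered using H with all later bits, and all coordinates beyond $\pi_e^+$, replaced by zero. If $\pi_e=m$, it is answered truthfully and $\pi_e^+=m$. The output is treated as an extra last event. We say that e *opens* link j if $\pi_e=j-1$ and $\pi_e^+=j$.

*Step 1: link m is unlikely to be opened.* We may assume m≤N, since otherwise it cannot be opened at all. Fix the seed and the vectors $u_j$.

The events earlier than e read independent bits adaptively. Given their readings, the unread bits keep their original law. If $\pi_e=j-1$, then every j-th bit that they read was zero. So e opens link j with conditional probability at most $q_j$, even if it reuses a sample. By iterated conditioning, given events $e_1\prec\dots\prec e_\Lambda$ open the Λ links belonging to $b_i$ with probability at most $b_i^{-\Lambda}$.

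Suppose link m is opened. Tracing backwards gives events $e_1\prec\dots\prec e_m$ such that $e_j$ opens link j. The intervals
$$I_i=\{e:e_{(i-1)\Lambda+1}\preceq e\preceq e_{i\Lambda}\}$$
satisfy $I_1\prec\dots\prec I_s$. The sequence is not served, so $|I_i|<b_i$ for some i.

There are at most N choices of i and $N^2$ choices of endpoints. An interval with fewer than $b_i$ events contains at most $b_i^\Lambda/\Lambda!$ chains of length Λ. The probability of opening link m is thus at most $N^3/\Lambda!\le N^3/(N+1)^4\le\frac14$.

*Step 2: the true run follows the ideal run.* Now fix the seed and all bits. By induction along ≺, the vectors $u_1,\dots,u_i$ determine whether $\pi_e\le i$. When this holds, they also determine $\pi_e$ and the choices made at e.

Let x be a point chosen at e, and let j>i. Given $u_1,\dots,u_i$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
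$$\Pr\big(\pi_e=i,\ |\langle u_j,x\rangle|\ge\gamma\big)\le\frac{\rho^2}{\gamma^2(d-m)}.$$
There are at most $(2N+1)m^2$ such bad events. For large d their union has probability at most ¼.

Outside this union, the chain property shows by induction that the true and ideal runs coincide. If link m is also unopened, then $|\langle u_m,\hat x\rangle|<\gamma$. ∎

The instances below are random through the vectors $u_j$. Averaging yields a fixed hard instance for each algorithm.

### B.2 Convex cases

**The chain.** Take an unserved sequence of weight Γ. Put $r_j=q_j^{-1/2}$, $r_{m+1}=0$ and $Z=\sum_jr_j=\Lambda\Gamma$. Define
$$c_j^2=\frac{R^2(r_j+r_{j+1})}{2Z},\qquad a_j=\frac{\langle u_j,x\rangle}{c_j},\qquad a_0=1 .$$
Let $Q_j$ be the half-space $\{x:a_{j-1}-a_j\le1/(4m)\}$. With $L'=L/45$, set
$$F(x,\xi)=\frac{L'}4\sum_j\xi_j\operatorname{dist}(x,Q_j)^2 .$$

The normals of the odd half-spaces are mutually orthogonal, and so are those of the even ones. Hence $F(\cdot,\xi)$ is convex and L′-smooth. It vanishes at $x^\star=\sum_jc_ju_j$, and $\|x^\star\|\le R$.

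If $|a_j|<1/(8m)$ for all j>π, then all terms with j≥π+2 vanish. So F is a chain with tolerance $\gamma=\min_jc_j/(8m)$.

Suppose $|\langle u_m,x\rangle|<\gamma$. Then the violations $s_j=(a_{j-1}-a_j-\frac1{4m})_+$ sum to at least ½. We have $\operatorname{dist}(x,Q_j)^2=s_j^2/\nu_j$, where $\nu_1=c_1^{-2}$ and $\nu_j=c_{j-1}^{-2}+c_j^{-2}$ for j≥2. In both cases $\nu_j\le4Z/(R^2r_j)$. By Cauchy–Schwarz,
$$f(x)=\frac{L'}4\sum_j\frac{s_j^2}{r_j^2\nu_j}\ge\frac{L'}{16\sum_jr_j^2\nu_j}\ge\frac{L'R^2}{64Z^2}.\tag{4}$$

**Unbounded queries.** Let $B(x)=4L'(\|x\|-R)_+^2$, and define
$$\hat F=\max_{0\le t\le1}\big[(1-t^2)F+tB\big].$$
This function is convex, is at least max{F,B}, and vanishes at $x^\star$.

It is also L-smooth. Where B≥2F it equals B, which is 8L′-smooth. Elsewhere the maximizer is t=B/(2F), and almost everywhere the Hessian is
$$(1-t^2)\nabla^2F+t\nabla^2B+\frac{(\nabla B-2t\nabla F)(\nabla B-2t\nabla F)^\top}{2F}.$$
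In this region $\|\nabla F\|^2\le2L'F$ and $\|\nabla B\|^2=16L'B\le32L'F$. The Hessian therefore has norm at most $(1+8+36)L'=L$. The gradient $(1-t^2)\nabla F+t\nabla B$ is continuous everywhere, locally Lipschitz where F+B>0, and zero elsewhere. Hence it is L-Lipschitz.

Thus $\hat F$ satisfies Assumption 1 with σ=0. For $\|x\|\ge3R$ we have $2F\le L'(\|x\|+R)^2\le B$, so $\hat F=B$ there. Any algorithm for $\hat F$ can consequently be simulated with queries to F of norm at most 3R. An output of larger norm has error at least $16L'R^2$.

Lemma 8 and (4) now show that, with probability at least ½, the error is at least $L'R^2/(64\Lambda^2\Gamma^2)$.

**The statistical term.** This is the classical two-point argument. Take $F(x,\xi)=\frac\lambda2\|x\|^2-\xi x_1$ with $\xi\sim\mathcal N(\pm\lambda R,\sigma^2)$, where $\lambda\le\min\{L,\sigma/(2R\sqrt N)\}$.

The algorithm sees at most N samples. Their laws under the two signs have Kullback–Leibler divergence at most ½. By Pinsker's inequality, under one of the signs $\hat x_1$ fails to have that sign with probability at least ¼. The expected error is then at least $\lambda R^2/8$. Taking the largest admissible λ completes the convex case.

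**Strong convexity.** For the bound on N, use the last example with λ=μ and radius $\sqrt{16\epsilon/\mu}$. It has error at least 2ε unless $N>\sigma^2/(64\mu\epsilon)$.

For the bound on Γ we may assume μ≤L/2. Build $\hat F$ with smoothness L/2 and radius $R_1=\sqrt{8\epsilon/\mu}$, and add $\frac\mu2\|x\|^2$. The new minimum value is at most $\mu R_1^2/2=4\epsilon$. So the new minimizer x′ has norm at most $R_1$, and the gradient variance there is at most $L\hat f(x')\le4L\epsilon\le\sigma^2$.

If $\Lambda^2\Gamma^2\le cL/\mu$, then with probability at least ½ the output has value at least 8ε. The expected error is then at least 2ε. ∎

### B.3 Non-convex case

**Preparing the sequence.** Let $\beta=c\sigma^2/(\Lambda\epsilon)$, and take an unserved sequence attaining $\Gamma_\beta$. By minimality its entries are at most N+1.

Round each entry up to a power b of 4, and replace it by the ramp $1,4,\dots,b,\dots,4,1$. The result is still unserved. It has weight at most $6\Gamma_\beta$ and at most Λ distinct values. Define the $q_j$ from it as in B.1.

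Put $\lambda=4\sqrt\epsilon$ and $c_j=\nu q_j^{-1/2}$, with ν chosen below. Let $a_j=\langle u_j,x\rangle/c_j$ and $a_0=1$. Because of the ramps, consecutive $c_j$ differ by a factor of at most 2.

**The chain.** Fix three smooth functions on ℝ with bounded first and second derivatives:

- ψ is nondecreasing, equals 0 on (−∞,¼], and equals 1 on [½,∞).
- φ is bounded, nonnegative and nondecreasing, with φ′≥1 on [−1,1].
- h is nonincreasing, equals 0 on [−½,∞), and has h′=−1 on (−∞,−1].

Define
$$f(x)=\lambda\sum_jc_j\big[h(a_j)-\psi(a_{j-1})\varphi(a_j)\big],\qquad s_j=\sum_{k\ge j:\ c_k\ge c_j/2}\psi(2a_k)^2,$$
$$T_j(x)=\lambda c_j\,\psi(1-s_j)\,\psi(a_{j-1})\big(\varphi(a_j)-\varphi(0)\big),\qquad F(x,\xi)=f(x)-\sum_j\Big(\frac{\xi_j}{q_j}-1\Big)T_j(x).$$

Suppose $|a_k|<\frac18$ for all k>π. The terms with j≥π+2 vanish. The terms with j≤π depend on x only through $a_1,\dots,a_\pi$. For j=π+1 we have $s_j=0$, and the total term is
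$$-\lambda c_j\psi(a_\pi)\Big[\varphi(0)+\frac{\xi_j}{q_j}\big(\varphi(a_j)-\varphi(0)\big)\Big].$$
So F is a chain with tolerance $\min_jc_j/8$.

**Verifying Assumption 2.** As a function of a, the sum $s_j$ has a bounded diagonal Hessian and satisfies $\|\nabla s_j\|^2\le Cs_j$. Also $\psi(1-s_j)$ vanishes for $s_j\ge\frac34$. Hence its gradient and Hessian in a are bounded by absolute constants.

Every coordinate k that occurs in $T_j$ has $c_k\ge c_j/2$. It follows that $\|\nabla T_j\|\le C\lambda$ and $\|\nabla^2T_j\|\le C\lambda/c_j$.

At any point, at most Λ of the gradients $\nabla T_j$ are nonzero. To see this, suppose j<j′, $c_j=c_{j'}$ and $\nabla T_{j'}\ne0$. Then $a_{j'-1}>\frac14$, and the index j′−1 occurs in $s_j$. This forces $s_j\ge1$ and $\nabla T_j=0$. So each value of $c_j$ accounts for at most one nonzero gradient.

We have $1/q_j-1\le4\beta$, since all $q_j$ equal 1 when β<2. Independence of the bits gives
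$$\mathbb E\|\nabla F-\nabla f\|^2=\sum_j(q_j^{-1}-1)\|\nabla T_j\|^2\le C\Lambda\beta\lambda^2\le\sigma^2,$$
provided the constant in β is small enough.

In the basis $(u_j)$, the Hessian of f is tridiagonal with entries $O(\lambda/\nu)$. Using independence again, together with $q_jc_j^2=\nu^2$,
$$\mathbb E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le C\Lambda(\lambda/\nu)^2\|x-y\|^2 .$$
Choose $\nu=C\sqrt\Lambda\,\lambda/L$ so that the mean-squared smoothness constant is at most L/2. Then
$$f(0)-\inf f\le C\lambda\sum_jc_j\le C\Lambda^{3/2}\epsilon\,\Gamma_\beta/L .$$
This is at most $F_0$ if the condition of Theorem 3 fails.

**The gradient is large.** Suppose $a_m<1$, and let j≥1 be the first index with $a_j<1$. Then $\psi(a_{j-1})=1$. The term with index j+1 is nonincreasing in $a_j$, so
$$\langle u_j,\nabla f(x)\rangle\le\lambda\big(h'(a_j)-\varphi'(a_j)\big)\le-\lambda.\tag{5}$$

**Unbounded queries.** Let $M=\lambda+\sup\|\nabla f\|$. It is finite and independent of d. For a large ρ, choose a smooth radial map Π that is the identity on $\|x\|\le2\rho$ and takes values in the ball of radius 3ρ. We require its Jacobian to have norm at most 1 and to be O(1/ρ)-Lipschitz.

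Let $B(x)=M\rho\,w(\|x\|/\rho)$, where w is smooth and convex, vanishes on [0,1], and has slope 1 on [2,∞). Set $\hat F(x,\xi)=F(\Pi(x),\xi)+B(x)$.

The bounds on the variance and the initial gap are preserved. The smoothness constant grows by $O((M+\sigma)/\rho)$, which is below L/2 for large ρ. A query to $\hat F$ is simulated by a query to F of norm at most 3ρ, so Lemma 8 applies to $\Pi(\hat x)$.

If $\|\hat x\|\ge2\rho$, then $\|\nabla\hat f(\hat x)\|\ge M-\sup\|\nabla f\|=\lambda$. Otherwise $\Pi(\hat x)=\hat x$, and (5) holds on the event of Lemma 8. For the index j in (5), we have $\langle u_j,\nabla B(\hat x)\rangle\le Mc_j/\rho\le\lambda/2$ when ρ is large.

Therefore $\|\nabla\hat f(\hat x)\|\ge\lambda/2$ with probability at least ½. This gives $\mathbb E\|\nabla\hat f(\hat x)\|^2\ge\lambda^2/8=2\epsilon$. ∎

## C Remaining Proofs

### C.1 Proof of Theorem 4

We may assume $\epsilon\le LR^2/(C\Lambda^8)$, since otherwise the claim is trivial. Theorem 3, applied to each $P_i$, gives
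$$2|P_i|\ge\Gamma(P_i)^2\ge\frac{cLR^2}{\Lambda^2\epsilon},\qquad|P_i|\ge\frac{c\sigma^2R^2}{\epsilon^2}.$$

Let C′ be a large constant, and take the largest s with $\epsilon_s\ge C'\Lambda^8\epsilon$. Then s≤Λ, so runs 1,…,s contain $O(\Lambda^2)$ epochs.

In each epoch the first batch has size $O(4^s+\sigma^2R^2/\epsilon_s^2)\le|P_i|$. Its Λ-expansion is served by 2Λ consecutive subschedules. The expansion of the remaining batches has weight $O(2^s\Lambda^3)<\Gamma(P_i)$, so one further subschedule serves it.

Hence $O(\Lambda^3)$ subschedules serve the whole expansion. By Lemma 6, the error is at most $\epsilon_s+LR^2/(N+1)^2\le C\Lambda^8\epsilon$. ∎

### C.2 Proof of Proposition 1

(a) If b≤τ, use the next b events of the same worker.

Next suppose $\tau<b\le\tau n^2/2$, and put $r=\lceil\sqrt{2b/\tau}\rceil\le n$. Information from any event reaches at least one new worker every τ steps, until it has reached all of them. Split the time after e into phases of 2rτ steps. Let $I_s$ be the set of workers that e has reached by the start of phase s≥0. For some $s\le\log_2n$ we have $|I_{s+1}|\le2|I_s|$.

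Each worker of $I_s$ has rτ events in the first half of that phase. During the second half these events reach at least r workers, all in $I_{s+1}$. By double counting, some worker hears from at least r/2 members of $I_s$. At least $r^2\tau/2\ge b$ events therefore lie between e and that worker's first event in phase s+1. The time used is $O(r\tau\log(2n))$.

If $b>\tau n^2/2$, spend τn steps spreading, ⌈b/n⌉ steps sampling and τn steps gathering. The total is O(b/n).

A sequence of weight ω thus takes $O(\omega\sqrt\tau\log(2n)+\omega^2/n)$ steps. This gives the bound on Γ.

(b) Either use a single worker for b steps, or spread, sample and gather in $O(\tau+b/n)$ steps.

(c) Let $A_1\prec\dots\prec A_m$ serve the sequence. These sets occupy disjoint, increasing ranges of time. Each communication step lies within the time range of $A_j\cup A_{j+1}$ for at most two indices j. For every other j<m, the set $A_j$ lies on a single worker and occupies at least b steps. Hence $m-1\le2\rho+T/b$. ∎

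### C.3 Proof of Corollary 5

**Upper bounds.** Iterate the consensus assumption, starting from X=I. The product W over s blocks satisfies $\mathbb E\|W-\mathbf 1\mathbf 1^\top/n\|_F^2\le n(1-p)^s$. By Markov's inequality, W has a zero entry with probability at most $n^3(1-p)^s$.

A positive entry certifies a time-respecting path. So, except with arbitrarily small inverse-polynomial probability, Proposition 1(b) applies with windows of length $\tilde O(\chi)$.

In the convex cases there are $\tilde O(1)$ epochs. The first batch of each takes $\tilde O(\chi+(\kappa+\beta)/n)$ steps. Since $\min\{b,\chi\}\le\sqrt{b\chi}$, Lemma 7 shows that the other batches take $\tilde O(\sqrt{\kappa\chi}+\kappa/n)$ steps.

In the non-convex case, a batch of size b takes $\tilde O(\sqrt b\,(\sqrt\chi+\sqrt\beta/n))$ steps, and the total weight is $\tilde O(\kappa)$. Lemma 6 with a logarithmic k finishes all three cases.

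**Lower bounds.** At the end of each block, let all workers average with probability p, and let there be no other communication. This network satisfies the consensus assumption.

With probability at least ½ there are at most 2T/χ communication steps. On all such realizations, Proposition 1(c) gives the same unserved constant sequence, of weight at most $(T/b+4T/\chi+2)\sqrt b$. The hard distributions of Appendix B depend on the schedule only through this sequence and N. Their bounds therefore hold for the random network, up to a constant factor.

In the convex cases, take b=⌈χ⌉. This gives $T=\tilde\Omega(\sqrt{\kappa\chi})$. The terms κ/n and β/n follow from $\Gamma^2\le nT+1$ and from the statistical lower bound.

In the non-convex case, $\sqrt\chi\le\sqrt\beta\le\kappa$. Take b equal to χ divided by a sufficiently large polylogarithm, rounded up. This gives $T=\tilde\Omega(\kappa\sqrt\chi)$. A constant sequence of length ⌊nT/b⌋+1 is never served. Choosing b from β in the same way gives $T=\tilde\Omega(\kappa\sqrt\beta/n)$. ∎
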